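# The Number of Surviving Trajectories in a Caricature of a Spin Glass

Claude

*Autonomous unpublished manuscript*

All $2^N$ configurations of $N$ Ising spins are evolved by the Gibbs Sampler at inverse temperature $\beta>0$, using one common updating noise. The medium is quenched: each configuration independently has energy $-\log N$ with probability $N^{-\gamma}$, where $0<\gamma<1$, and energy $0$ otherwise. Let $M_t$ be the number of distinct trajectories left at time $t$. We find the leading asymptotics of $\log M_t$, in probability, whenever $t\ge N^{2\beta+5}$ and $N^{\gamma-1}\log t\to s\in[0,\infty)$. The order of $\log M_t$ is $N^{1-\gamma}\log^2N$ for $\beta\le\gamma$, $N^{1+\beta-2\gamma}\log N$ for $\gamma<\beta<2\gamma$, and $N$ for $\beta\ge2\gamma$, and we identify the constant in each case. For $\beta>2\gamma$ we obtain $M_t=2^{(e^{-s}+o(1))N}$, which is the number that the system without disorder has left after $sN$ steps. The same asymptotics hold for the information about a uniform initial configuration that remains when the medium and the noise are known.

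**KEY WORDS:** Gibbs Sampler; grand coupling; damage spreading; random medium; entropy; large deviations.

## INTRODUCTION

A realization of the updating noise of a Glauber dynamics moves all configurations at once. The image of the configuration space shrinks as trajectories merge, and coupling from the past [13] waits until a single point is left. In disordered systems this can take very long. The usual diagnostic, known as *damage spreading*, follows the distance between two trajectories [5, 9].

Cassandro, Galves and Picco [1] and Frigessi and den Hollander [7] studied this distance rigorously for a random energy with two values, $-\log N$ at density $N^{-\gamma}$ and $0$ elsewhere. For $\gamma<1$ they found a transition at $\beta=\gamma$. If $\beta<\gamma$, two trajectories quickly come within distance $\varepsilon N$. If $\beta>\gamma$, two trajectories started independently in equilibrium need a time $\exp(\Theta(N^{1-\gamma}))$ to come within distance $\delta N$, for $\delta<1/3$ (Theorem 5 of ref. 7).

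The distance does not tell us how large the image is, since a small set can have all its points far apart. We therefore ask: *how many of the $2^N$ trajectories are still distinct during this long wait?* For $\gamma<1$ and times $t\ge N^{2\beta+5}$ of the form $\exp((s+o(1))N^{1-\gamma})$, we determine the logarithm of this number to leading order. The answer has three main features.

A. *Damage can spread while the image collapses.* For $\gamma<\beta<2\gamma$ two trajectories stay at macroscopic distance for a stretched-exponential time. Nevertheless only $e^{o(N)}$ trajectories are left after a polynomial time.

B. *The count has a discontinuous transition.* At polynomial times $t\ge N^{2\beta+5}$, the logarithm of the number of survivors, divided by $N$, tends to $0$ for $\beta<2\gamma$, to $1/2$ for $\beta=2\gamma$, and to $\log2$ for $\beta>2\gamma$.

C. *For $\beta>2\gamma$ the disorder acts as a time change.* On the exponential scale, the number of survivors at time $\exp(sN^{1-\gamma})$ equals that of the homogeneous system at time $sN$.

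The classes of initial states that have merged by time $t$ are the "valleys" of Derrida and Bessis [4], who computed their statistics for independent uniform random maps. The size of the image in that setting is also studied in ref. 8. There, distinct points move independently, so the count is itself a Markov chain. For lattice spin glasses, Chanal and Krauth [2] followed the number of distinct configurations numerically, starting from a sample of initial states. Nahum and Roy [12] recently studied observables of several replicas near the damage spreading transition. The rigorous results of refs. 1 and 7 concern two trajectories. We know of no earlier determination of the number of survivors for a disordered Glauber dynamics in a regime where damage spreads.

Our proof reduces the count to the entropy of *one* trajectory, computed with the noise fixed and the medium averaged. As in Section 5 of ref. 7, we control the medium by a static estimate followed by a dynamic one. The estimates there apply until the first atypical site is met. Since $s$ is arbitrary here, we have to follow the trajectory through such sites.

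Section 1 contains the theorems and Section 2 the reduction. Section 3 treats the medium, and Section 4 the entropy and large-deviation estimates needed for $\beta>\gamma$. The lower and upper bounds are proved in Sections 5 and 6.

## 1. MODEL AND THEOREMS

### 1.1. Random Energy

Fix $0<\gamma<1$ and $\beta>0$, and put

$$w=N^{-\gamma},\qquad v=(1+N^\beta)^{-1},\qquad \lambda=Nw=N^{1-\gamma}.\tag{1.1}$$

The elements of $\Sigma=\{-,+\}^N$ are called *sites*. Distance means Hamming distance, and $x^i$ is $x$ with spin $i$ flipped. Independently, each site is *black* ($H=-\log N$) with probability $w$, and *white* ($H=0$) otherwise. The Gibbs measure is $\pi\propto e^{-\beta H}$.

### 1.2. Random Dynamics

At each step $r\ge1$ we draw independently a uniform coordinate $i_r$, a uniform sign $\xi_r$, and a mark that declares the step *forced* with probability $2v$. These variables form the noise $\omega$. The map $F_r$ sends $x$ to one of the sites $x$ and $x^{i_r}$:

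* if the two sites have the same color, or if the step is forced, it chooses the one with spin $\xi_r$ at $i_r$;
* otherwise it chooses the black one.

This is the update (1.4)–(1.5) of ref. 7. In terms of the uniform variable $u$ used there, $\xi=+$ means $u>1/2$, and the step is forced when $u\notin(v,1-v]$.

### 1.3. Survivors

Let $\Phi_t=F_t\circ\cdots\circ F_1$, and define

$$M_t=|\Phi_t(\Sigma)|,\qquad \mu_t(x)=2^{-N}|\Phi_t^{-1}(x)|,\qquad \mathrm{Ent}_t=-\sum_x\mu_t(x)\log\mu_t(x).\tag{1.2}$$

Let $X_0$ be uniform and independent of $(H,\omega)$, and put $X_r=\Phi_r(X_0)$. Then $\mathrm{Ent}_t$ is the mutual information of $X_0$ and $X_t$ for the given $(H,\omega)$, and $\mathrm{Ent}_t\le\log M_t$. We write $P$ for the joint law and $P^H$ for the law given the medium. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$.

### 1.4. Theorems

Throughout the paper, $t=t_N$ satisfies

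$$t\ge N^{2\beta+5},\qquad \lambda^{-1}\log t\to s\in[0,\infty).\tag{1.3}$$

We say that the survivors have *entropy* $S_N$ if both $(\log M_t)/S_N$ and $\mathrm{Ent}_t/S_N$ tend to 1 in $P$-probability.

**Theorem 1.** If $\beta\le\gamma$, the survivors have entropy

$$\beta\left(\gamma-\tfrac12\beta\right)N^{1-\gamma}\log^2N.$$

**Theorem 2.** If $\gamma<\beta<2\gamma$, the survivors have entropy

$$\chi(s)\left(\gamma-\tfrac12\beta\right)N^{1+\beta-2\gamma}\log N,$$

where $\chi(s)\in(0,1]$ solves $\chi-1-\log\chi=s$.

For the critical line, put

$$h(q)=-q\log q-(1-q)\log(1-q),\qquad \varphi(b)=h\Big(\frac{1-e^{-b}}2\Big),\qquad L(c)=(1-\sqrt c)^2.$$

A *profile* is an absolutely continuous function $f$ on $[0,\infty)$ with $f(0)=0$ and $0\le f'\le1$. Its *cost* is $I(f)=\int_0^\infty L(f'(a))\,da$. For a function $\psi$, define

$$\Gamma_\psi(s)=\inf\Big\{\int_0^\infty e^{-a}\psi(f(a))\,da:\ f\text{ a profile},\ I(f)\le s\Big\}.\tag{1.4}$$

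**Theorem 3.** If $\beta=2\gamma$, the survivors have entropy $\Gamma_\varphi(s)N$. Here $\Gamma_\varphi(s)>0$ and $\Gamma_\varphi(0)=1/2$.

**Theorem 4.** If $\beta>2\gamma$, the survivors have entropy $e^{-s}N\log2$.

The exponent $2\beta+5$ is not optimized. We make no statement about times with $\log t\gg N^{1-\gamma}$.

### 1.5. Discussion

This subsection is heuristic. A trajectory alternates between white stretches of about $1/w$ steps and black stretches of about $1/v$ steps. Consider an observer who knows the noise but not the medium. White steps overwrite spins with values that the observer knows, so uncertainty created $aN$ white steps ago has been reduced by a factor $e^{-a}$.

For $\beta\le\gamma$, the main unknowns are the times at which the trajectory was trapped. There are about $\lambda$ of these per $N$ white steps. A trap of age $a$ leaves a trace if $a<\beta\log N$, and the trace locates it to within $e^a$ steps. This gives the entropy $\lambda\int_0^{\beta\log N}\log(N^\gamma e^{-a})\,da$ of Theorem 1.

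For $\beta>\gamma$, moves between black sites dominate. The observer cannot tell which proposals lead to a black neighbor. There are about $w^2/v\sim N^{\beta-2\gamma}$ such proposals per white step, so they compete with the overwriting when $\beta=2\gamma$.

Finally, by time $e^{s\lambda}$ every trajectory has gone through each pattern of stretches whose probability is well above $e^{-s\lambda}$. The pattern with the smallest entropy is a bottleneck for all of them. This explains the infimum in (1.4).

## 2. REDUCTION TO ONE TRAJECTORY

Put $n_0=\lceil N^{\beta+3}\rceil$. All estimates are for $N$ sufficiently large, and $C$ denotes a constant that may change from line to line.

**Lemma 1.** For every $H$, all $x,y$, all $n\ge n_0$ and all $r\ge0$,

$$\tfrac12N^{-\beta}\le2^NP^H(\Phi_n(x)=y)\le2N^\beta,\qquad 2^NP^H(X_r=y)\le N^{2\beta}.$$

*Proof.* We use the standard comparison argument [11]. The homogeneous chain has spectral gap $1/N$ and edge weights $2^{-N}/(2N)$. Our chain has edge weights at least $\pi_{\min}/(2N)$. Variances under $\pi$ are at most $2^N\pi_{\max}$ times those under the uniform law. Hence the gap is at least $N^{-1-\beta}$.

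The kernel is an average of orthogonal projections, so its spectrum is nonnegative. Therefore

$$|P^H(\Phi_n(x)=y)/\pi(y)-1|\le e^{-N^2}/\pi_{\min}\le\tfrac12.$$

Both claims now follow from $N^{-\beta}\le2^N\pi\le N^\beta$ and the stationarity of $\pi$. ∎

Thus the chain mixes in polynomial time. The memory measured by our theorems is available only when the noise is known.

**Lemma 2.** Fix $H$. Suppose that $G\subset\Sigma$ is a function of the first $n_0$ steps of the noise, that $|G|\le e^S$, and that

$$P^H(X_r\in G\text{ for some }r\le n_0)\ge p.$$

If $t\ge2n_0\lceil2N^{1+\beta}/p\rceil$, then $P^H(M_t>te^S)\le(2/e)^N$.

*Proof.* Divide time into periods of length $2n_0$, and evaluate $G$ on the noise of the second half of each period. By Lemma 1, a trajectory visits this set during that half with conditional probability at least $pN^{-\beta}/2$. It misses in every period with probability at most $e^{-N}$.

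Outside an event of probability $(2/e)^N$, all $2^N$ trajectories therefore pass through one of at most $te^S$ space-time points. Each such point has a single descendant at time $t$. ∎

Under (1.3), the condition on $t$ holds if $p\ge1/2$, or if $p\ge e^{-s'\lambda}$ with $s'<s$.

**Lemma 3.** Suppose that $S/\lambda\to\infty$. Let $\mathcal G$ be an event, possibly involving auxiliary randomness, such that $P(\mathcal G)\to1$ and

$$P(\mathcal G,\ X_r=x\mid\omega)\le e^{-S}\qquad(x\in\Sigma,\ 0\le r\le t).\tag{2.1}$$

Then for every $\varepsilon>0$, w.h.p. $\mathrm{Ent}_t\ge(1-\varepsilon)S$.

*Proof.* Run $m=\lfloor e^SN^{-3}(t+1)^{-2}\rfloor$ further trajectories from independent uniform sites. Let $R$ be the set of sites within distance 1 of their paths up to time $t$. Then $|R|\le m(t+1)(N+1)$.

Given the noise and the starting sites, the event $\{R=A\}$ depends only on the colors in $A$. Resampling the colors in $R$ therefore produces a medium $H'$ with the original law, independent of $(\omega,R)$. Let $X'$ be the trajectory from $X_0$ in $H'$. Given $\omega$, it is independent of $R$. By (2.1), it comes within distance 1 of $R$ by time $t$ with probability at most

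$$P(\mathcal G^c)+m(t+1)^2(N+1)^2e^{-S}\to0.$$

If it does not, then $X=X'$ up to time $t$, and $X_t\notin R$. Hence $E(1-\mu_t(X_t))^m\to1$. So the total $\mu_t$-mass of the atoms larger than $1/m$ tends to 0 in probability. Since $\log m\sim S$, the claim follows. ∎

## 3. RANDOM MEDIUM

### 3.1. Static Estimate

Call a site *regular* if its number of black neighbors differs from $\lambda$ by at most $\lambda/\log N$. Put $k=\lceil\log^5N\rceil$. Call a site *safe* if fewer than $k$ irregular sites lie within distance $k$ of it. Call $H$ *typical* if the fractions of black, irregular and unsafe sites are at most $\sqrt w$, $e^{-\sqrt\lambda}$ and $e^{-\lambda\log^2N}$, respectively.

**Lemma 4.** With high probability $H$ is typical.

*Proof.* By the Chernoff bound, a site is irregular with probability at most $2\exp(-\lambda/(3\log^2N))$.

Two sites share at most two neighbors. Among $k$ given sites, each therefore has at least $N-2k$ neighbors shared with none of the others. If the site is irregular, the number of black sites among these private neighbors deviates from its mean by at least $\lambda/(2\log N)$. These $k$ numbers are independent. Hence a site is unsafe with probability at most

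$$(N+1)^{k^2}\big[2e^{-\lambda/(12\log^2N)}\big]^k\le e^{-\lambda\log^3N/13}.$$

Apply the Markov inequality to the three fractions. ∎

### 3.2. Dynamic Estimates

From now on $H$ is typical. Probabilities refer to $P^H$ unless $P$ is specified, and estimates are uniform in $H$ and in time. An event is *negligible* if, for every $K$, its probability is eventually at most $e^{-K\lambda}$. In particular, we may take union bounds of such events over all times up to $t$.

Let $\zeta$ be the first time at which $X$ is at an unsafe site, or is within distance 2 of a site that it occupied at least $n_0$ steps earlier. By Lemmas 1 and 4, $\{\zeta\le t\}$ is negligible. We therefore adopt a convention for conditional estimates on the trajectory: *upper bounds count only steps $r\le\zeta$, and lower bounds count the occurrence of $\zeta$ as a success.*

The *query* of step $r$ is the site $Q_r=X_{r-1}^{i_r}$. The step is a *jump* if $X_r=Q_r$. It has *type* W if $X_{r-1}$ is regular and white, type B if $X_{r-1}$ is regular and black, and type 0 if $X_{r-1}$ is irregular. The following facts hold conditionally on the past.

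(F1) At a step of type W or B, the query is black with probability $(1+o(1))w$, and irregular with probability at most $k/N$.

(F2) A step of type W or B is a jump with probability at least $1/2$ or $w/3$, respectively. Given that it is a jump, each coordinate has probability at most $2/\lambda$.

(F3) At any step, each neighbor is jumped to with probability between $v/N$ and $1/N$. So a run of steps of type 0 ends at each step with probability at least $v/2$. Such a run changes at most $k$ coordinates, because until its last jump it stays in a connected set of fewer than $k$ irregular sites.

**Lemma 5.** There is a constant $j$ such that, from any stopping time and for any site $y$, the probability that the next $j$ jumps all start at regular sites and lead to $y$ is at most $n_0^{-4}$. Moreover, from a regular site, an irregular one is reached within $n_0$ steps with probability $o(1)$.

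*Proof.* On the first event the distance to $y$ never exceeds $j$, and at least half of the jumps decrease it. By (F2), the probability is at most $2^j(2j/\lambda)^{j/2}$. This is at most $n_0^{-4}$ if $j$ is a large constant.

The first irregular site is reached within $j$ jumps with probability at most $2jk/\lambda$. If it is reached later, then $j$ jumps earlier it was one of fewer than $k$ possible targets. This has probability at most $n_0k\,n_0^{-4}$. ∎

### 3.3. Independent Colors

Call step $r$ *fresh* if $Q_r\notin\{X_0,Q_1,\dots,Q_{r-1}\}$. Let $\eta'_r$ be auxiliary i.i.d. Bernoulli$(w)$ variables, and define

$$\eta_r=1\{Q_r\text{ is black}\}\ \text{ if step $r$ is fresh},\qquad\eta_r=\eta'_r\ \text{ otherwise}.\tag{3.1}$$

Reveal the colors in the order in which they are needed. This shows that *under $P$, the variable $\eta_r$ is Bernoulli$(w)$ and independent of $\omega$, $X_0,\dots,X_{r-1}$ and $\eta_1,\dots,\eta_{r-1}$.*

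Step $r$ is an *error* if $\eta_r\ne1\{Q_r\text{ is black}\}$. Under $P^H$, a step of type W or B is an error with conditional probability at most $3w$.

**Lemma 6.** Start at a stopping time at a regular site. Follow $X$ for $g\le N$ steps, stopping on arrival at an irregular site. The conditional probability of an error after the $j$th jump is at most $Cg(1+wg)/N$.

*Proof.* Outside an event of probability $jg/N$, no step picks the coordinate of one of the $j$ preceding jumps. Assume this, and let step $r$ be an error after the $j$th jump. It is not fresh, so $Q_r$ is $X_0$ or an earlier query. In particular, $Q_r$ is within distance 1 of an earlier position $X_{r'}$. Let $m$ be the number of jumps between times $r'$ and $r-1$.

If $1\le m<j$, these jumps and step $r$ use distinct coordinates. Then $Q_r$ has distance $m+1\ge2$ from $X_{r'}$, which is impossible.

If $m=0$, two of the $g$ steps pick the same coordinate, and either the first has a black query or the second has $\eta'=1$. This has probability at most $3wg^2/N$.

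If $m\ge j$, then $r-1-r'<n_0$ by the definition of $\zeta$. So the last $j$ jumps ended within distance 2 of a site occupied during the $n_0$ steps before they began. By Lemma 5, this has probability at most $g(n_0+1)(N+1)^2n_0^{-4}\le g/N$. ∎

## 4. THE FREE PROCESS ($\beta>\gamma$)

### 4.1. Windows

Put $\kappa=v/w^2\sim N^{2\gamma-\beta}$ and $V=N\min\{1,N^{\beta-2\gamma}\}$. Choose $\alpha>0$ with $3\alpha<\min\{1-\gamma,\gamma,\beta-\gamma\}$, so that $\lambda\ge N^{3\alpha}$ and $V\ge\lambda N^{3\alpha}$. Let

$$n_W=\lceil2N\log N\rceil,\qquad n_B=\lceil(V/w)\log^2N\rceil,\qquad\Delta=\lceil VN^{-\alpha/2}\rceil.$$

A *window* is an interval of steps containing at most $n_W$ W-steps and at most $n_B$ B-steps. Its *word* is its sequence of types. A word is *admissible* if it obeys these two bounds, has length at most $n_0$, and consists of at most $\Delta$ runs of equal letters. The number of admissible words and the size of a ball of radius $2\Delta$ are both $e^{O(\Delta\log N)}$.

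Given a word, an interval of the same length and a starting site, the *free process* evolves as follows. At a letter W it sets spin $i_r$ to $\xi_r$. At a letter B it does so if $\eta_r=1$. In all other cases it does nothing. Its final state is denoted by $Y$.

**Lemma 7.** Outside a negligible event, every window in $[1,t]$ has an admissible word, and the free process with this word, started together with $X$, ends within distance $\Delta$ of $X$.

*Proof.* It suffices to consider the longest window with a given first step.

1. Count the runs of type 0, the W-steps with a black query, and the forced B-steps. Apart from a possible initial run, these counts are dominated by binomial variables with means $2n_Bk/N$, $2wn_W$ and $2vn_B$. Each mean is at most $VN^{-2\alpha}$. Hence, outside a negligible event, each count is at most $VN^{-\alpha}$. Every change of type occurs at one of these steps or at an end of a run of type 0. By (F3), we may also assume that no run of type 0 lasts more than $N/v$ steps. The word is then admissible.

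2. Divide the steps of types W and B into blocks of $g=\lceil N^\alpha/w\rceil$ consecutive steps, ending a block early on arrival at an irregular site. By step 1, at most $4VN^{-\alpha}\log^2N$ blocks meet the window. Let $Z$ be the number of errors in a block. By (F2) and Lemma 6, its conditional mean is at most

$$3w\cdot3j/w+Cg(1+wg)^2/N\le C.$$

Put $\theta=N^{-\alpha}$. Write $e^{\theta Z}-1$ as the sum, over the errors, of $(e^\theta-1)e^{\theta Z'}$, where $Z'$ counts the later errors in the block. The conditional mean of $e^{\theta Z'}$ is at most $\exp(3wg(e^\theta-1))\le C$. So that of $e^{\theta Z}$ is at most $1+C\theta$. By the exponential Markov inequality, more than $\Delta/2$ errors occur with probability at most $e^{-\theta\Delta/4}$, which is negligible.

3. The two processes can differ only at coordinates changed by a run of type 0, or picked at an error, at a forced B-step, or at a W-step with a black query. There are at most $(k+2)VN^{-\alpha}+\Delta/2\le\Delta$ such coordinates. ∎

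### 4.2. Entropy

For an admissible word $\sigma$ and $a\ge0$, let $b(a)$ be $w/N$ times the number of letters B that are followed in $\sigma$ by at most $aN$ letters W. Define

$$S(\sigma)=N\int_0^\infty e^{-a}\varphi(b(a))\,da.\tag{4.1}$$

**Lemma 8.** Fix an admissible word $\sigma$, an interval and a starting site, and let $p(y)=P(Y=y\mid\omega)$. For every $\varepsilon>0$, uniformly in these data,

$$P\big(|-\log p(Y)-S(\sigma)|>\varepsilon V\big)\le\exp(-V/\log^6N).$$

*Proof.* 1. Replace each run of $l$ letters by a time interval of length $l$ that carries a rate-one Poisson process of steps. We recover the original model by conditioning on the numbers of steps in these intervals. This is an event of the noise with probability $e^{-O(\Delta\log N)}$. In the Poisson model the coordinates are independent, and $-\log p(Y)=\sum_i\iota_i$, where $\iota_i$ is minus the logarithm of the conditional probability of the observed spin $Y(i)$.

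2. Condition on the last W-step that picks $i$, and let $aN$ be the W-time after it. The variable $a$ is exponential with mean 1, where values beyond the end of the word mean that no such step exists. Let $q$ be the probability, given the noise, that $Y(i)$ differs from the spin left by that step (or from the starting spin).

The later B-steps that pick $i$ form a Poisson process of total mass $b(a)/w$, and each acts with probability $w$. Thus $Eq=(1-e^{-b(a)})/2$. Adding one step changes $q$ by at most $w$. The Poisson Poincaré inequality [10] bounds a variance by the integrated mean square effect of adding a point, and so gives

$$\operatorname{Var}q\le wb(a)\le2w(V/N)\log^2N.$$

For $|q-q'|=\delta$ we have $|h(q)-h(q')|\le\delta\log(e/\delta)$. Jensen's inequality now yields

$$\sum_iE\iota_i=S(\sigma)+O(\sqrt{\lambda V}\log^2N)=S(\sigma)+o(V).$$

The bound on $b$ also gives $S(\sigma)\le CV\log^3N$.

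3. We have $P(\iota_i>u)\le2e^{-u}$. Splitting at $u=3\log N$ shows that, for $|\theta|\le1/\log N$,

$$E\big[\iota_i^2e^{|\theta|\iota_i}\big]\le C(\log N)E\iota_i+N^{-1}.$$

Hence $\log E\exp(\theta\sum_i(\iota_i-E\iota_i))\le C\theta^2V\log^4N$. Taking $\theta=\pm\log^{-5}N$ bounds the probability in the Poisson model by $\exp(-\varepsilon V/(3\log^5N))$. This absorbs the cost of the conditioning in step 1. ∎

### 4.3. Large Deviations of the Black Time

Let $T_l$ be the number of B-steps between the $l$th and $(l+1)$th W-steps. Fix $\rho>0$. A *group* is a set of $\lfloor\rho N\rfloor$ consecutive indices, and its *load* is $v(\rho\lambda)^{-1}\sum T_l$, summed over the group.

**Lemma 9.** Let $z_1,\dots,z_m$ be the loads of given disjoint groups, and fix $c_1,c_2,\ldots\in(0,1]$.

(i) If $m$ is fixed, the probability that $z_l\le c_l$ for all $l$ is at most $\exp(-\lambda[\rho\sum_lL(c_l)-o(1)])$.

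(ii) Suppose that $m=O(\log N)$ and that only finitely many $c_l$ differ from 1. The probability that $z_l\le c_l+\rho$ for all $l$ is at least $\exp(-\lambda[\rho\sum_lL(c_l)+o(1)])$. It tends to 1 if all $c_l$ equal 1.

*Proof.* (i) A W-step leads to a regular black site with probability $(1-o(1))w$. Each later step leaves the black sites with probability at most $v$. By Lemma 5, for fixed $u$ we therefore have $vT_l>u$ with conditional probability at least $w(e^{-u}-o(1))$. Consequently, for fixed $\theta\ge0$,

$$E^H(e^{-\theta vT_l}\mid\text{past})\le1-w\Big(\frac\theta{1+\theta}-o(1)\Big).$$

Use the exponential Markov inequality with $\theta=c^{-1/2}-1$ in a group with threshold $c$. For this choice, $\theta/(1+\theta)-\theta c=L(c)$.

(ii) A W-step is followed by a step of another type with probability at most $w'$, where $w'\sim w$. A B-step is followed by a W-step with probability at least $v'$, where $v'\sim v$. So the $T_l$ are dominated by i.i.d. variables $\hat T_l$ with $\Pr(\hat T_l>n)=w'(1-v')^n$.

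For $\theta<1$, the mean of $e^{\theta v\hat T_l}$ is $1+w(\theta/(1-\theta)+o(1))$. The function $\theta/(1-\theta)$ is steep and has Legendre transform $L$. By the Gärtner–Ellis theorem [3], each dominating load satisfies a large-deviation principle with speed $\rho\lambda$ and rate function $L$. These loads are independent, and each exceeds $1+\rho$ with probability exponentially small in $\lambda$. Both claims follow. ∎

### 4.4. Variational Problem

For $\beta<2\gamma$ put $K_N=(\gamma-\frac12\beta)V\log N$ and $\psi(u)=u$. For $\beta=2\gamma$ put $K_N=N$ and $\psi=\varphi$. In both cases

$$N\varphi(u/\kappa)/K_N\to\psi(u)\ \text{ locally uniformly},\qquad N\varphi(u/\kappa)/K_N\le C(1+u).\tag{4.2}$$

The bound follows from the concavity of $\varphi$. By part (iii) of the next lemma, Theorems 2 and 3 both say that the survivors have entropy $\Gamma_\psi(s)K_N$.

**Lemma 10.** (i) $\Gamma_\psi$ is positive and right-continuous.

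(ii) For every $\varepsilon>0$ there are $\rho\in(0,1)$ and a profile $f$ with constant slopes $c_l\in(0,1]$ on the intervals $[(l-1)\rho,l\rho]$, eventually equal to 1, such that

$$\int_0^\infty e^{-a}\psi\big(f(a)+\rho(a+4)\big)\,da\le\Gamma_\psi(s)+\varepsilon.$$

Here $I(f)<s$ if $s>0$, and $f(a)=a$ if $s=0$.

(iii) For $\psi(u)=u$ we have $\Gamma_\psi(s)=\chi(s)$. Moreover, $\Gamma_\varphi(0)=1/2$.

*Proof.* (i) The set of profiles is compact under locally uniform convergence. The integral in (1.4) is continuous, and $I$ is lower semicontinuous because $L$ is convex. This gives right-continuity and the existence of a minimizer. Positivity follows since the zero profile has infinite cost.

(ii) Replace a minimizer $f$ by $(1-\delta)f(a)+\delta a$, which has cost at most $(1-\delta)s$. Average the slope over intervals of length $\rho$, and set it to 1 beyond a large value of $a$. Neither operation increases the cost. The integral changes arbitrarily little when $\delta$ and $\rho$ are small and the cutoff is large.

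(iii) For linear $\psi$ the integral in (1.4) equals $\int e^{-a}f'(a)\,da$. For $\theta\ge0$, the function $c\mapsto L(c)+\theta e^{-a}c$ is minimal at $c=(1+\theta e^{-a})^{-2}$. The profile with this slope is therefore optimal for its cost. Its integral is $\chi=1/(1+\theta)$, and its cost is

$$\int_0^\theta u(1+u)^{-2}\,du=\chi-1-\log\chi.$$

Finally, only $f(a)=a$ has zero cost, so $\Gamma_\varphi(0)=\int_0^1h(u/2)\,du=1/2$. ∎

## 5. PROOF OF LOWER BOUNDS

In each regime we verify (2.1).

### 5.1. The Regime $\beta>\gamma$

To treat early and late times alike, insert $n_B$ artificial B-steps before time 0, each with its own independent noise and variable $\eta$. During these steps let $X$ follow the free process from a uniform site. Then $X_0$ is still uniform and independent of $(H,\omega)$, and Lemma 7 remains valid. It suffices to prove (2.1) given the enlarged noise. Put $T_l=\infty$ for $l\le0$.

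Let $\sigma_r$ be the word of the longest window ending at $r$, and let $J$ be the number of W-steps up to $r$. For $aN\le n_W$, the function $b$ of this word satisfies

$$b(a)\ge\frac wN\min\{n_B,\ T_{J-1}+\cdots+T_{J-\lfloor aN\rfloor}\}.\tag{5.1}$$

Divide the indices $J-1,J-2,\dots$ into successive groups, with loads $z_1,z_2,\dots$. Fix $\varepsilon>0$.

1. Suppose $\beta\le2\gamma$. Choose integers $A$ and $1/\rho$. For $l\le A/\rho$, let $c_l$ be the smallest multiple of $\rho$ exceeding $z_l$, capped at 1. Apply Lemma 9(i) to the groups with $c_l<1$, and sum over $J\le t$ and over the finitely many vectors $(c_l)$. This shows that w.h.p. $\rho\sum L(c_l)\le s+\varepsilon$ for all $r\le t$.

The profile $f$ with slopes $c_l$ on $[(l-1)\rho,l\rho]$ and slope 1 beyond $A$ then has cost at most $s+\varepsilon$. Since $z_l\ge c_l-\rho$, (5.1) gives

$$\kappa b(a)\ge f(a)-(A+1)\rho\qquad(a\le A).$$

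Take $A$ large and then $\rho$ small. By (4.2), w.h.p. all $r\le t$ satisfy

$$S(\sigma_r)\ge S_*:=(\Gamma_\psi(s+\varepsilon)-\varepsilon)K_N.$$

2. Suppose $\beta>2\gamma$. Take $\rho=s+\varepsilon$, and $c>0$ so small that $\rho L(c)>s$. By Lemma 9(i), w.h.p. $z_1>c$ for all $r\le t$. Since $\kappa\to0$, (5.1) gives $b(\rho)\to\infty$. Thus w.h.p. all $r\le t$ satisfy

$$S(\sigma_r)\ge S_*:=(e^{-s-\varepsilon}\log2-\varepsilon)N.$$

3. For each $r\le t$ and each admissible $\sigma$ that fits before $r$, let $Y^{r,\sigma}$ be the final state of the free process on the interval ending at $r$, started together with $X$. Let $p^{r,\sigma}$ be its law under $P$ given the noise and the starting site. That site is independent of the noise and of the variables $\eta$ in the interval. By Lemma 8 and a union bound, w.h.p. under $P$,

$$p^{r,\sigma}(Y^{r,\sigma})\le e^{-S(\sigma)+\varepsilon V}\quad\text{for all }r,\sigma.$$

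Let $\mathcal G$ be the intersection of this event, the event in Lemma 7, and the event in step 1 or 2. On $\mathcal G\cap\{X_r=x\}$, some admissible $\sigma$ has $Y^{r,\sigma}$ within distance $\Delta$ of $x$, at a site of $p^{r,\sigma}$-mass at most $e^{-S_*+\varepsilon V}$. Summing over the words and these sites gives

$$P(\mathcal G,\ X_r=x\mid\omega)\le\exp\big(-S_*+\varepsilon V+O(\Delta\log N)\big).$$

Apply Lemma 3 and let $\varepsilon\downarrow0$, using Lemma 10(i). This proves the lower bounds in Theorems 2–4. ∎

### 5.2. The Regime $\beta\le\gamma$

We show that $X_r$ and the noise locate many of the times at which $X$ was trapped. Fix a small $\varepsilon>0$. In this subsection $C$ does not depend on $\varepsilon$. Put

$$g=\lceil\varepsilon/w\rceil,\qquad m=\lfloor(\beta-2\varepsilon)(N/g)\log N\rfloor,\qquad D=\lceil N^{\beta-\varepsilon}\rceil.$$

Fix $r\le t$, and divide the steps up to $r$ into *cells* of length $g$, counting back from $r$. The earliest cell may be shorter. A cell is *white* if its first step has type W, and *active* if it is white or contains a jump. An inactive cell contains neither a jump nor a W-step. Let $\mathcal A$ be the list of the last $m$ active cells, or of all of them if there are fewer. Lists of cells are ranked $1,2,\dots$ backward in time.

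A white cell is *marked* if its first black query occurs at a step $\nu$ with these properties:

* $\eta_\nu=1$;
* the steps $\nu,\dots,\nu+D$ lie in the cell and are unforced;
* the queries at steps $\nu+1,\dots,\nu+D$ are white.

**Lemma 11.** Outside a negligible event, $\mathcal A$ lies among the last $m\log N$ cells, and for each $l\le|\mathcal A|$ at least $\varepsilon l-C\varepsilon^2m$ of its cells of rank at most $l$ are marked.

*Proof.* A full cell contains a jump with conditional probability at least $1-(1-v)^g\ge\varepsilon/3$. Since $m\gg\lambda$, the Chernoff bound gives the first claim.

An active cell that is not white contains a jump of type B or 0, so we count these jumps. A W-step is followed by a step of another type with probability at most $2w$. By (F3), a jump lands on an irregular site with probability at most $k/(Nv)=o(1)$. A jump of type B lands on a white site with probability at least $2/3-o(1)$. Hence a regular white site is reached within two jumps with probability at least $1/2$.

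The number of jumps strictly between two successive W-steps therefore exceeds $2n$ with conditional probability at most $2w2^{-n}$. Before the first W-step the bound is $2^{-n}$. By the exponential Markov inequality, outside a negligible event, every interval in $[1,t]$ with at most $mg$ W-steps has at most $C\varepsilon m$ jumps of type B or 0. So at most $C\varepsilon m$ cells of $\mathcal A$ are not white.

Now consider a full white cell. With conditional probability $1-o(1)$ it meets no irregular site, has no black query up to its $j$th jump, and has no error after that jump (Lemma 6). A black query occurs in its first $g-D$ steps with probability $1-e^{-\varepsilon}+o(1)$. The remaining requirements fail with probability $O(D(v+w))=o(1)$. So the cell is marked with conditional probability at least $\varepsilon-\varepsilon^2$.

By Azuma's inequality, outside a negligible event, any $l\le m$ successive white cells include at least $\varepsilon l-2\varepsilon^2m$ marked ones. The second claim follows. ∎

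Let $\mathcal L$ be any list of at most $m$ cells among the last $m\log N$. There are at most $(e\log N)^m=e^{o(\lambda\log^2N)}$ such lists. A step of $\mathcal L$ is *visible* if no later step of $\mathcal L$ picks the same coordinate. Step $n$ is *contrary* if $\xi_n\ne X_{n-1}(i_n)$. For $l\le m$ put

$$a_l=lg/N,\qquad d_l=\lceil N^\varepsilon e^{a_l}\rceil\le D.$$

The cell of rank $l$ is *readable* if every $d_l$ consecutive steps in it include a visible contrary step.

**Lemma 12.** Outside a negligible event, the following holds for every list $\mathcal L$. For each $l\le|\mathcal L|$, at least $Ne^{-a_l}/2$ coordinates are not picked in the cells of rank at most $l$. Moreover, at most $\lambda$ cells of $\mathcal L$ are unreadable.

*Proof.* Fix $\mathcal L$. The indicators of the unpicked coordinates are negatively associated, so the Chernoff bound applies [6]. Since $Ne^{-a_l}\ge\lambda N^{2\varepsilon}$, the first assertion fails with probability at most $e^{-\lambda N^\varepsilon}$.

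The pairs $(i_n,1\{n\text{ is contrary}\})$ are i.i.d. and uniform. Reveal them backward in time. While at least $Ne^{-a_l}/2$ coordinates remain unpicked, each step is visible and contrary with conditional probability at least $e^{-a_l}/4$. So the cell of rank $l$ satisfies the first assertion but is unreadable with conditional probability at most $ge^{-N^\varepsilon/4}$. More than $\lambda$ such cells occur with probability at most $2^m(ge^{-N^\varepsilon/4})^\lambda$.

Both bounds remain negligible after summing over $\mathcal L$. ∎

*Proof of the lower bound in Theorem 1.* Let $\mathcal G$ be the event that the conclusions of Lemmas 11 and 12 hold for all $r\le t$. Fix $r$, $x$ and $\mathcal L$. We bound the $P$-probability, given $\omega$, of

$$\mathcal G\cap\{X_r=x,\ \mathcal A=\mathcal L\}.\tag{5.2}$$

If $|\mathcal L|<m$, then on (5.2) the site $X_0$ agrees with $x$ at every coordinate not picked in $\mathcal L$. By Lemma 12, the probability is at most $2^{-\lambda N^\varepsilon}$.

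Let $|\mathcal L|=m$. Let $\tau_l$ be the first visible step $n$ of the cell of rank $l$ with $\xi_n\ne x(i_n)$. Let $J_l$ be the part of $[\tau_l-d_l,\tau_l]$ in that cell, or the empty set if there is no such step. The sets $J_l$ are disjoint and are determined by $(\omega,x,\mathcal L)$.

On (5.2), the spin left by a visible step is the final spin at its coordinate, because $X$ does not move in inactive cells. Consider a marked readable cell of rank $l$. Its steps before $\nu$ leave the proposed spin. During steps $\nu+1,\dots,\nu+d_l$ the trajectory does not move, and one of these steps is visible and contrary. Hence $\nu\le\tau_l\le\nu+d_l$, and $J_l$ contains a step with $\eta=1$.

For a fixed set $\mathcal C$ of ranks, the probability given $\omega$ that every $J_l$ with $l\in\mathcal C$ contains such a step is at most $\exp(-\sum_{l\in\mathcal C}u_l)$, where

$$u_l=-\log\big(w(d_l+1)\big)=(\gamma-\varepsilon)\log N-a_l+o(1).$$

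The $u_l$ are positive and nonincreasing. By Lemmas 11 and 12 and summation by parts, their sum over the marked readable cells is at least

$$S_*:=\varepsilon\sum_{l\le m}u_l-C\varepsilon^2m\log N\ge\big(\beta\gamma-\tfrac12\beta^2-C\varepsilon\big)\lambda\log^2N.$$

So (5.2) has conditional probability at most $2^me^{-S_*}$. Sum over $\mathcal L$, apply Lemma 3, and let $\varepsilon\downarrow0$. ∎

## 6. PROOF OF UPPER BOUNDS

In each regime we construct the set $G$ of Lemma 2. Fix $\varepsilon>0$. With high probability $X_0$ is regular, safe and white, and we restrict to this event.

### 6.1. The Regime $\beta>2\gamma$

For $s=0$ the bound $M_t\le2^N$ suffices. For $s>0$ take $0<a<s$. By (F1), the first $\lfloor aN\rfloor$ queries are all white and regular with probability at least $e^{-(a+o(1))\lambda}$. On this event the noise determines $X_{\lfloor aN\rfloor}$ at every coordinate picked so far.

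Outside a negligible event of the noise, at most $(e^{-a}+\varepsilon)N$ coordinates are unpicked. In that case let $G$ consist of the sites that agree with the last proposal at each picked coordinate, and otherwise let $G$ be empty. Lemma 2 gives $M_t\le t\,2^{(e^{-a}+\varepsilon)N}$ w.h.p. Letting $a\uparrow s$ and $\varepsilon\downarrow0$ completes the proof of Theorem 4. ∎

### 6.2. The Regime $\gamma<\beta\le2\gamma$

Take $f$, $\rho$ and $(c_l)$ from Lemma 10(ii). Divide the indices $n_W-1,\dots,1$ into successive groups. The last group may be incomplete, which only lowers its load. By Lemma 9(ii), the event that all loads satisfy $z_l\le c_l+\rho$ has probability at least $e^{-(I(f)+o(1))\lambda}$. If $s=0$, its probability tends to 1.

On this event there are $O(\lambda v^{-1}\log N)\le n_B$ B-steps before the $n_W$th W-step. The steps up to that one therefore form a window, and

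$$\kappa b(a)\le f(a)+\rho(a+4)\qquad(a\ge0).$$

Outside a negligible event, Lemma 7 shows that this window ends by time $n_0$ and has an admissible word $\sigma$. By (4.2) and dominated convergence, $S(\sigma)\le(\Gamma_\psi(s)+2\varepsilon)K_N$.

For any admissible word $\sigma'$, let $p^{\sigma'}$ be the law under $P$, given $\omega$, of the final state of the free process started at time 0 from the all-plus site. Put $S=(\Gamma_\psi(s)+3\varepsilon)K_N$. Let $G$ be the set of sites within distance $2\Delta$ of some $y$ such that $p^{\sigma'}(y)\ge e^{-S}$ for an admissible $\sigma'$. Then $\log|G|\le S+O(\Delta\log N)$.

The starting site affects the final state only at coordinates not picked at a W-step. The coordinates picked at successive W-steps are i.i.d. and uniform. So more than $\Delta$ coordinates are missed with probability at most $N^\Delta e^{-\Delta n_W/N}\le N^{-\Delta}$, which is negligible.

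Next, apply Lemma 8, a union bound over the words, and the Markov inequality in $H$. For all $H$ outside a set of vanishing probability, the event that some admissible word has the deviation described in Lemma 8 is negligible under $P^H$.

Remove these negligible events from the event on the loads. Since $V\le K_N$, Lemma 7 then places $X$ in $G$ at the end of the window. The remaining probability is at least $e^{-s'\lambda}$ for some $s'<s$ if $s>0$, and at least $1/2$ if $s=0$. Applying Lemma 2 and letting $\varepsilon\downarrow0$ completes the proofs of Theorems 2 and 3. ∎

### 6.3. The Regime $\beta\le\gamma$

We describe the trajectory by a short record from which its endpoint can be recovered. With high probability no irregular site is visited up to time $n_0$. We restrict to this event, and expectations below count only steps made before such a visit.

1. Divide the beginning of the trajectory into $A=\lceil2\log N\rceil$ *rounds*. Each round contains $N$ W-steps and ends just before the next W-step. Number the rounds $A-1,\dots,1,0$ in order of time, and let $n$ be the end of round 0. A *sojourn* is a W-step leading to a black site, together with the B-steps that follow it. The last step of a sojourn is forced.

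A W-step starts a sojourn with probability at most $(1+o(1))w$, and a B-step ends it with probability at least $v/2$. On average a sojourn therefore has $O(1/v)$ steps, $O(1)$ forced steps and $O(1)$ black queries, and a round has $O(N)$ steps.

2. Call a step *relevant* if its coordinate is not picked at a W-step of a later round. Given the history up to the end of round $a$, a step of that round is relevant with probability at most $e^{-a}$. The Chernoff and Markov inequalities show that w.h.p. the following statements hold.

(a) We have $n\le n_0$, and every coordinate is picked at some W-step.

(b) For every $a$, round $a$ has at most $(1+\varepsilon)\lambda$ sojourns and at most $N^{1+\varepsilon}e^{-a}$ relevant steps.

(c) At most $\lambda\sqrt{\log N}$ relevant steps either are B-steps with a black query, or belong to a sojourn in a round $a>\beta\log N$. (The mean number is $O(\lambda)$.)

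(d) The sojourns contain at most $\lambda\log^{3/2}N$ forced steps in total.

3. Record the ends of the rounds and the relevant B-steps with a black query. For each sojourn containing a relevant step, also record the first such step, its type, the spin that it leaves, and the number of forced steps after it in the sojourn.

The record and the noise determine $X_n$. To see this, read the rounds in the order $0,1,2,\dots$. The types of the relevant steps already read determine which steps of the next round are relevant. The counts of forced steps locate the ends of the recorded sojourns, and hence give the types of these steps.

Now fix a coordinate $i$. The last W-step that picks $i$ is relevant, and so are all later steps that pick $i$. That W-step leaves the proposed spin, unless it starts a sojourn, in which case the spin is recorded. A later B-step installs its proposal if it is forced or has a black query, and does nothing otherwise. This determines $X_n(i)$.

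4. Let $G$ be the set of sites decoded from records satisfying (a)–(d). In a round $a\le\beta\log N$, the recorded first steps form a set of at most $(1+\varepsilon)\lambda$ elements, chosen among at most $N^{1+\varepsilon}e^{-a}$ known steps. This leaves at most $(eN^{\gamma+\varepsilon}e^{-a})^{(1+\varepsilon)\lambda}$ choices. By (a)–(d), all other entries together have $\exp(O(\lambda\log^{3/2}N))$ choices. Therefore

$$\log|G|\le(1+\varepsilon)\lambda\sum_{0\le a\le\beta\log N}\big((\gamma+\varepsilon)\log N-a+1\big)+O(\lambda\log^{3/2}N),$$

which is at most $(\beta\gamma-\frac12\beta^2+C\varepsilon)\lambda\log^2N$. Since $X_n\in G$ w.h.p., Lemma 2 applies with $p=1/2$. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 1. ∎

## REFERENCES

1. M. Cassandro, A. Galves, and P. Picco, Dynamical phase transitions in disordered systems: The study of a random walk model, *Ann. Inst. H. Poincaré* **55**:689–705 (1991).
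2. C. Chanal and W. Krauth, Convergence and coupling for spin glasses and hard spheres, arXiv:0910.1530.
3. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York, 1998), Section 2.3.
4. B. Derrida and D. Bessis, Statistical properties of valleys in the annealed random map model, *J. Phys. A* **21**:L509–L515 (1988).
5. B. Derrida and G. Weisbuch, Dynamical phase transitions in 3-dimensional spin glasses, *Europhys. Lett.* **4**:657–662 (1987).
6. D. Dubhashi and D. Ranjan, Balls and bins: A study in negative dependence, *Random Structures Algorithms* **13**:99–124 (1998).
7. A. Frigessi and F. den Hollander, A dynamical phase transition in a caricature of a spin glass, *J. Stat. Phys.* **75**:585 (1994).
8. P. Hitczenko and R. Pemantle, Central limit theorem for the size of the range of a renewal process, *Statist. Probab. Lett.* **72**:249–264 (2005).
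9. K. Hukushima and W. Krauth, Damage spreading and coupling in spin glasses and hard spheres, arXiv:2410.05544.
10. G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, Cambridge, 2017), Chapter 18.
11. D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (American Mathematical Society, Providence, 2017), Chapters 12–13.
12. A. Nahum and S. Roy, The damage spreading transition: A hierarchy of renormalization group fixed points, arXiv:2603.22439.
13. J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms* **9**:223–252 (1996).
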